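\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Id}{\mathbf 1}
\newcommand{\s}{\sigma}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\Kt}{\mathbb K^{\rm tac}}
\newcommand{\QED}{\hfill{\bf Q.E.D.}\par\medskip}

\begin{document}

\begin{center}
{\Large\bf The gap probabilities of the symmetric tacnode process\\[3pt] from a single triangular factorization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We give a short proof of the theorem of Bertola and Cafasso which writes the multi-time generating function of the symmetric tacnode process, on bounded sets, as an explicit Fredholm determinant divided by the Tracy--Widom distribution. The formulas defining the tacnode kernel are the entries of one triangular factorization of the explicit operator, and the theorem follows by taking its determinant. At time zero we also interpret the factorization as the Gram--Schmidt procedure for two Airy subspaces.

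\section{Introduction}

A large family of non-intersecting Brownian paths, a model going back to Dyson \cite{Dy}, fills a deterministic region of space-time. When two such regions touch, the paths near the point of contact are described by the tacnode process. Its kernel was obtained from random walks by Adler, Ferrari and van Moerbeke \cite{AFvM}, and from Brownian motions by Delvaux, Kuijlaars and Zhang \cite{DKZ} and by Johansson \cite{Jo}. The resulting expressions were shown to agree in \cite{AJvM} and \cite{De}, and Ferrari and Vet\H o \cite{FV} extended Johansson's formula to the asymmetric case. Here we consider the symmetric process, in the form given by Adler, Johansson and van Moerbeke \cite{AJvM}.

That form contains the resolvent of the Airy kernel, which makes the gap probabilities hard to handle. Bertola and Cafasso \cite[Theorem 3.2]{BC} removed the resolvent. For times $\tau_1<\dots<\tau_r$ and bounded sets $E^{(j)}$ they proved that
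\begin{equation}\label{intro}
{\rm Prob}\left\{\text{no point in $E^{(j)}$ at time $\tau_j$},\ j=1,\dots,r\right\}
=\frac{\det(\Id-\mathbb H)}{F_2(2^{2/3}\s)},
\end{equation}
together with the corresponding formula for the generating function of the occupation numbers. Here $\s$ is the overlap parameter, $F_2$ is the Tracy--Widom distribution, and $\mathbb H$ is a $3\times3$ block kernel made of Airy functions and exponentials. They used \eqref{intro} for numerical evaluation by Bornemann's method \cite{Bo}, and their work is the starting point of Girotti's proof of the tacnode-to-Airy transition \cite{Gi}. For the one-time determinants, an approach based on the Riemann--Hilbert form of the kernel is developed in \cite{YZ,Xu}.

The only proof of \eqref{intro} known to us is the original one, which has two stages. An intermediate theorem \cite[Theorem 3.1]{BC} (see also \cite[Proposition 3.2]{Gi}) trades the resolvent for a $2\times2$ block determinant whose entries are still integrals. A second block computation matches that determinant with the one of $\Id-\mathbb H$.

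The aim of this note is to replace both stages by one identity, namely
\[
\Id-\mathbb H=
\begin{bmatrix}\Id&0&0\\ *&\Id-K_{\Ai}&0\\ *&*&\Id-\Kt\end{bmatrix}
\begin{bmatrix}\Id&*&*\\ 0&\Id&*\\ 0&0&\Id\end{bmatrix},
\]
where $K_{\Ai}$ and $\Kt$ are the Airy and tacnode kernels. Five of its nine entries are tautologies, and each of the other four is one of the formulas that define $\Kt$. The theorem and the kernel $\mathbb H$ are due to Bertola and Cafasso, and the principle behind both proofs is classical block elimination. The saving comes from noticing that the definition in \cite{AJvM} already contains the complete outcome of the elimination, so that none of it has to be carried out.

We use two standard properties of Fredholm determinants \cite[Chapter 3]{Si}. If $L-\Id$ and $R-\Id$ are trace class, then $\det(LR)=\det L\,\det R$. If moreover $L$ is block triangular, then $\det L$ is the product of the determinants of its diagonal blocks. Both follow from the matrix case by continuity in trace norm. We also recall from \cite{TW} that
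\begin{equation}\label{airy}
K_{\Ai}(u,u')=\int_0^\infty\Ai(u+v)\Ai(v+u')\,dv,\qquad
F_2(s)=\det(\Id-K_{\Ai})_{L^2([s,\infty))}.
\end{equation}

The rest of the note is arranged as follows.
\begin{itemize}
\item Section \ref{sec:main} contains the theorem and its proof. A final subsection, on which the proof does not depend, gives the geometric meaning of the factorization at time zero.
\item The appendix checks the two routine facts that are needed for the statement to make sense: $\mathbb H$ is trace class, and the Airy resolvent exists.
\end{itemize}

\section{The ratio of determinants as a triangular factorization}\label{sec:main}

Fix $\s\in\R$, put $\ts:=2^{2/3}\s$, and let $S$ denote the operator $\Id-K_{\Ai}$ on $L^2([\ts,\infty))$. It is real, symmetric and invertible (Proposition \ref{basic}).

\begin{defn}[{\cite[formula (19)]{AJvM}}, normalized as in \cite{BC}]
The extended tacnode kernel is
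\begin{align}
\Kt(\tau,x;\tau',y):={}&-\chi_{\tau>\tau'}\,p(\tau-\tau';x,y)
+\int_0^\infty\Ai^{(\tau)}(\s-x+2^{1/3}v)\,\Ai^{(-\tau')}(\s-y+2^{1/3}v)\,dv\nonumber\\
&+\int_{\ts}^\infty\big(S^{-1}\mathcal A^{\tau}_{x-\s}\big)(u)\,\mathcal A^{-\tau'}_{y-\s}(u)\,du,\label{Ktac}
\end{align}
where
\begin{gather}
\mathcal A^\tau_\xi(u):=\Ai^{(\tau)}(\xi+2^{1/3}u)-\int_0^\infty\Ai^{(\tau)}(-\xi+2^{1/3}v)\,\Ai(u+v)\,dv,\label{calA}\\
\Ai^{(\tau)}(x):=2^{1/6}e^{\tau x+\frac23\tau^3}\Ai(x+\tau^2),\qquad
p(t;x,y):=\frac{e^{-(x-y)^2/(4t)}}{\sqrt{4\pi t}}.\nonumber
\end{gather}
\end{defn}

Take real times $\tau_1<\dots<\tau_r$ and bounded Borel sets $E^{(1)},\dots,E^{(r)}\subset\R$, and let $E:=E^{(1)}\sqcup\dots\sqcup E^{(r)}$. Whenever the first variable $x$ of a kernel lies in $E$ we write $i$ for the index with $x\in E^{(i)}$, and likewise $y\in E^{(j)}$ for the second variable. Thus $\Kt$ acts on $L^2(E)$ with kernel $\Kt(\tau_i,x;\tau_j,y)$. If each $E^{(j)}$ is partitioned into finitely many Borel sets $E^{(j)}_\alpha$, the generating function of their occupation numbers is \cite{So}
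\begin{equation}\label{gen}
F_{\rm tac}(E,\vec\tau;\s,\vec z):=\Big\langle\prod_{j,\alpha}\big(z^{(j)}_\alpha\big)^{\sharp E^{(j)}_\alpha}\Big\rangle=\det(\Id-w\Kt),
\qquad w:=1-z^{(j)}_\alpha\ \text{ on }E^{(j)}_\alpha ,
\end{equation}
where $w$ acts by multiplication. The gap probability is the case $w\equiv1$.

\begin{theorem}[Bertola--Cafasso {\cite[Theorem 3.2]{BC}}]\label{main}
Let $X_1:=\R_+$, $X_2:=[\ts,\infty)$ and $X_3:=E$, with $E$ bounded as above. Let $\mathbb H=[H_{ab}]_{a,b=1}^3$ be the operator on $L^2(X_1)\oplus L^2(X_2)\oplus L^2(X_3)$ with kernel
\[
\renewcommand{\arraystretch}{1.7}
\mathbb H(x,y)=\left[\begin{array}{c|c|c}
0&-\Ai(x+y)&\Ai^{(-\tau_j)}(\s-y+2^{1/3}x)\\ \hline
-\Ai(x+y)&0&\Ai^{(-\tau_j)}(y-\s+2^{1/3}x)\\ \hline
\Ai^{(\tau_i)}(\s-x+2^{1/3}y)&\Ai^{(\tau_i)}(x-\s+2^{1/3}y)&-\chi_{i>j}\,p(\tau_i-\tau_j;x,y)
\end{array}\right].
\]
Then, for every bounded measurable $w:E\to\C$ and with $W:={\rm diag}(\Id,\Id,w)$,
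\begin{equation}\label{ratio}
\det(\Id-w\Kt)=\frac{\det(\Id-W\mathbb H)}{F_2(\ts)}.
\end{equation}
\end{theorem}

For $w$ as in \eqref{gen} this is exactly the statement in \cite{BC}. The operator called $\widehat\Pi_z\mathbb H\widehat\Pi$ there is $W\mathbb H$ extended by zero, and this extension does not affect the determinant.

\medskip\noindent{\bf Proof.}
Write $A(x,u):=\mathcal A^{\tau_i}_{x-\s}(u)$ and $A'(u,y):=\mathcal A^{-\tau_j}_{y-\s}(u)$ for $x,y\in E$ and $u\in X_2$. Each integral over $\R_+$ in \eqref{airy}, \eqref{calA} and \eqref{Ktac} is the kernel of a product $\pm H_{a1}H_{1b}$. Since $S$ is symmetric, these definitions read
\begin{equation}\label{four}
\begin{aligned}
S&=\Id-H_{21}H_{12}, &\qquad A'&=H_{23}+H_{21}H_{13},\\
A&=H_{32}+H_{31}H_{12}, & \Kt&=H_{33}+H_{31}H_{13}+AS^{-1}A'.
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{LU}
\underbrace{\begin{bmatrix}\Id&-H_{12}&-H_{13}\\ -H_{21}&\Id&-H_{23}\\ -wH_{31}&-wH_{32}&\Id-wH_{33}\end{bmatrix}}_{\textstyle \Id-W\mathbb H}
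=\begin{bmatrix}\Id&0&0\\ -H_{21}&S&0\\ -wH_{31}&-wA&\Id-w\Kt\end{bmatrix}
\begin{bmatrix}\Id&-H_{12}&-H_{13}\\ 0&\Id&-S^{-1}A'\\ 0&0&\Id\end{bmatrix}.
\end{equation}
Indeed, the first row and the first column agree at sight. The other four entries are the four equations \eqref{four}, in the same positions, with the lower two multiplied on the left by $w$.

The blocks $H_{ab}$ are trace class (Proposition \ref{basic}), so by \eqref{four} both factors in \eqref{LU} differ from $\Id$ by trace class operators. Taking determinants gives $\det(\Id-W\mathbb H)=\det S\cdot\det(\Id-w\Kt)$, and $\det S=F_2(\ts)\neq0$. \QED

\begin{remark}[Relation with the original proof]\rm
Writing the integrals as compositions, as in \eqref{four}, is a step shared with \cite[(3.19)--(3.21)]{BC}, and composing the eliminations performed there leads to a factorization equivalent to \eqref{LU}. The intermediate theorem of \cite{BC} is no longer needed, but it can be read from the same display. The lower right $2\times2$ corners of the two factors have product
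\[
\begin{bmatrix}S&-A'\\ -wA&\Id-w(H_{33}+H_{31}H_{13})\end{bmatrix},
\]
so this operator also has determinant $F_2(\ts)\det(\Id-w\Kt)$. After conjugation by ${\rm diag}(\Id,-\Id)$ this is \cite[Theorem 3.1]{BC}.
\end{remark}

\subsection{From two Airy kernels to the tacnode kernel}

Gram--Schmidt orthogonalization produces a triangular factorization of the Gram matrix. For a single time $\tau=0$ this accounts for the shape of \eqref{four}, in analogy with the description of a finite biorthogonal ensemble through its Gram matrix \cite{Bor}.

We need the Airy transform $\mathcal C$, the operator on $L^2(\R)$ with kernel $\Ai(u+v)$. Put $\hat\varphi(k):=\int e^{iku}\varphi(u)\,du$. The formula $\Ai(x)=\frac1{2\pi}\int e^{ik^3/3+ikx}dk$ gives
\begin{equation}\label{FT}
\widehat{\mathcal C\varphi}(k)=e^{-ik^3/3}\hat\varphi(-k),
\end{equation}
whence the classical fact that $\mathcal C$ is unitary.

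\begin{prop}
Let $V_1,V_2\subset L^2(\R)$ be the ranges of the orthogonal projections with kernels $K_{\Ai}(\s-x,\s-y)$ and $K_{\Ai}(\s+x,\s+y)$. Then $\Kt(0,x;0,y)$ is the kernel of the orthogonal projection onto $V_1+V_2$.
\end{prop}

\noindent{\bf Proof.}
Let $U_\pm$ have kernel $\Ai^{(0)}(\pm(x-\s)+2^{1/3}u)$, with $x,u\in\R$. For a Schwartz function $\varphi$,
\[
(U_\pm\varphi)(x)=\frac{2^{1/6}}{2\pi}\int_\R e^{ik^3/3\pm ik(x-\s)}\,\hat\varphi(2^{1/3}k)\,dk .
\]
Hence $U_\pm$ are unitary, and \eqref{FT} with the substitution $k\mapsto-k$ gives $U_+\mathcal C=U_-$.

Let $\Phi_1$ be the restriction of $U_-$ to $L^2(X_1)$, and $\Phi_2$ that of $U_+$ to $L^2(X_2)$. These isometries are $H_{31}$ and $H_{32}$ with $E$ replaced by $\R$, and $U_+^*U_-=\mathcal C$ gives $\Phi_2^*\Phi_1=-H_{21}$. Since $2^{1/3}\ts=2\s$, formula \eqref{airy} shows that $\Phi_1\Phi_1^*$ and $\Phi_2\Phi_2^*$ are the two projections in the statement. The kernel identities \eqref{four} hold for all $x,y\in\R$, and now give
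\[
A=(\Id-\Phi_1\Phi_1^*)\Phi_2,\qquad A'=A^*,\qquad S=A^*A,\qquad
\Kt=\Phi_1\Phi_1^*+A(A^*A)^{-1}A^* .
\]
The last term is the orthogonal projection onto the range of $A$, which is the orthogonal complement of $V_1$ in $V_1+V_2$. \QED

In these terms the upper left $2\times2$ corner of $\Id-\mathbb H$ is the Gram operator $[\Phi_a^*\Phi_b]_{a,b=1}^2$, and the denominator $F_2(\ts)$ in \eqref{ratio} is its determinant.

\appendix
\section{Trace class and invertibility}

The following facts are standard and are used without proof in \cite{BC}. We include the usual arguments for completeness.

\begin{prop}\label{basic}
In the setting of Theorem \ref{main}, every block $H_{ab}$ is trace class. The operator $S$ has a bounded inverse, and $\det S\ne0$.
\end{prop}

\noindent{\bf Proof.}
After splitting $E$ into its $r$ pieces, we have to consider finitely many smooth kernels $k(x,y)$ on $\R^2$, each restricted to a product $X\times Y$ whose factors are bounded sets or right half-lines. Choose a smooth function $\theta_X$ equal to $1$ on $X$, with compact support if $X$ is bounded and vanishing near $-\infty$ otherwise. Choose $\theta_Y$ in the same way.

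Then $\theta_X(x)k(x,y)\theta_Y(y)$ is a Schwartz function. For the Gaussian entries it has compact support. In the other entries, each variable that ranges over a half-line enters the argument of $\Ai$ or $\Ai^{(\tau)}$ with a positive coefficient, and these functions decay superexponentially at $+\infty$ together with all their derivatives.

A Schwartz function on $\R^2$ has an expansion $\sum c_{mn}h_m(x)h_n(y)$ in orthonormal Hermite functions with rapidly decreasing coefficients \cite[Appendix to \S V.3]{RS}. Restricting to $X\times Y$, we obtain our operator as a sum of rank one operators whose trace norms add up to at most $\sum|c_{mn}|<\infty$. This proves the first claim.

For $\varphi\in L^2(X_2)$, formula \eqref{airy} and the unitarity of $\mathcal C$ give
\[
\langle\varphi,S\varphi\rangle=\|\varphi\|^2-\|\mathcal C\varphi\|^2_{L^2(\R_+)}=\|\mathcal C\varphi\|^2_{L^2(\R_-)} .
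\]
The function $(\mathcal C\varphi)(v)=\int_{\ts}^\infty\Ai(u+v)\varphi(u)\,du$ is entire, because $\Ai(u+v)$ decays superexponentially as $u\to+\infty$, locally uniformly in $v\in\C$. So $S\varphi=0$ forces $\mathcal C\varphi=0$, and hence $\varphi=0$. As $\Id-S=H_{21}H_{12}$ is compact, $S$ is invertible by the Fredholm alternative. Finally, $S^{-1}-\Id=S^{-1}H_{21}H_{12}$ is trace class, so $\det S\cdot\det S^{-1}=1$. \QED

\begin{thebibliography}{99}

\bibitem{AFvM} M. Adler, P. L. Ferrari, P. van Moerbeke, Nonintersecting random walks in the neighborhood of a symmetric tacnode, {\em Ann. Probab.} 41 (2013), 2599--2647.

\bibitem{AJvM} M. Adler, K. Johansson, P. van Moerbeke, Double Aztec diamonds and the tacnode process, {\em Adv. Math.} 252 (2014), 518--571; arXiv:1112.5532.

\bibitem{BC} M. Bertola, M. Cafasso, The gap probabilities of the tacnode, Pearcey and Airy point processes, their mutual relationship and evaluation, {\em Random Matrices Theory Appl.} 2 (2013), 1350003; arXiv:1303.2894.

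\bibitem{Bo} F. Bornemann, On the numerical evaluation of Fredholm determinants, {\em Math. Comp.} 79 (2010), 871--915.

\bibitem{Bor} A. Borodin, Biorthogonal ensembles, {\em Nuclear Phys. B} 536 (1999), 704--732.

\bibitem{De} S. Delvaux, The tacnode kernel: equality of Riemann--Hilbert and Airy resolvent formulas, arXiv:1211.4845.

\bibitem{DKZ} S. Delvaux, A. B. J. Kuijlaars, L. Zhang, Critical behavior of nonintersecting Brownian motions at a tacnode, {\em Comm. Pure Appl. Math.} 64 (2011), 1305--1383.

\bibitem{Dy} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, {\em J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{FV} P. L. Ferrari, B. Vet\H o, Non-colliding Brownian bridges and the asymmetric tacnode process, {\em Electron. J. Probab.} 17 (2012), no.~44, 1--17.

\bibitem{Gi} M. Girotti, Asymptotics of the tacnode process: a transition between the gap probabilities from the tacnode to the Airy process, arXiv:1401.5446.

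\bibitem{Jo} K. Johansson, Non-colliding Brownian motions and the extended tacnode process, {\em Comm. Math. Phys.} 319 (2013), 231--267.

\bibitem{RS} M. Reed, B. Simon, {\em Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.

\bibitem{Si} B. Simon, {\em Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{So} A. Soshnikov, Determinantal random point fields, {\em Russian Math. Surveys} 55 (2000), 923--975.

\bibitem{TW} C. A. Tracy, H. Widom, Level-spacing distributions and the Airy kernel, {\em Comm. Math. Phys.} 159 (1994), 151--174.

\bibitem{Xu} T. Xu, Moment generating function of the tacnode process, arXiv:2606.17771.

\bibitem{YZ} L. Yao, L. Zhang, On the gap probability of the tacnode process, arXiv:2307.05622.

\end{thebibliography}
\end{document}
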